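# Sharp bounds on near-optimal gene networks under random edge scores and an application to the reliability of network motifs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** An optimal gene network usually has competitors of nearly the same likelihood. A common remedy is to enumerate the best $m$ networks and report a subgraph that most of them share, called a motif. This raises three questions: how many competitors are there, how large must $m$ be, and how large can a reliable motif be?

**Results:** We answer these questions for networks of at most $K$ edges whose score is an arbitrary function plus independent random edge terms. We assume that each term is $\lambda^{-1}$ times the logarithm of a variable with non-increasing density, such as a p-value.

- The expected logarithm of the number of networks within $\Delta$ of the optimum is at most $\pi\sqrt{2K\lambda\Delta/3}+\lambda\Delta$. The leading constant, that of Hardy and Ramanujan, is sharp.
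- If $\lambda\to0$ and $K\lambda\to\infty$, then with high probability the best $\exp((1+o(1))\pi^2K\lambda/3)$ networks carry almost all the posterior probability. This constant is also sharp.
- If $\lambda\ln K\to0$, a motif of posterior probability at least 95% contains almost all edges in expectation. The optimal network can have vanishing posterior probability as soon as $\lambda K\to\infty$.

We also treat linear Gaussian scores without edge terms, for a fixed number of arrays and a bounded number of candidate parents per gene. For $n$ genes, under density and moment bounds on the data, only $e^{o(n)}$ Markov equivalence classes lie within $o(n)$ of the optimum with high probability.

## INTRODUCTION

Expression data rarely single out one gene network. Ott *et al.* (2005) therefore enumerated the most likely $m$ Bayesian networks and extracted frequent subgraphs from the list. In their experiments these motifs agreed with biological knowledge better than optimal networks did. They also observed that the number of solutions derivable by their algorithm explodes as genes are added, and that most edges occur in almost all or almost none of the listed networks.

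Later work has also measured the set of near-optimal networks experimentally. Tian *et al.* (2010) found data sets in which the best 100 networks carry essentially all the posterior probability, and another in which they carry about $10^{-8}$ of it. Liao *et al.* (2018) list all networks within a given factor of the optimum, in the spirit of Occam's window (Madigan and Raftery, 1994).

No useful bound holds for every score, since all networks may tie. Randomness breaks ties, and the classical result on this is the isolation lemma (Mulmuley *et al.*, 1987). In the form of Beier and Vöcking (2006), it concerns $d$ independent weights of density at most $\phi$, and bounds the probability of a second solution within $\Delta$ of the best by $2d\phi\Delta$. Röglin and Teng (2009) extended such estimates to a fixed number of runners-up, and Friedlander (2026) studies the related stability radius. These results describe tolerances so small that there are few competitors or none.

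For larger tolerances, the closest results we know are those of Dey *et al.* (2021) and Borst *et al.* (2020). They count points of knapsacks defined by the reduced costs of random integer programs, and the latter bound contains a factor $e^{2\sqrt{2d\Delta}}$. That argument needs a linear objective and loses a factor exponential in the number of constraints. Network scores are not linear in the edges, and acyclicity is a global constraint.

Our contribution has three parts. First, we prove an inequality between two norms of the likelihood, for an arbitrary score plus independent edge terms satisfying Definition 1 below. It allows any constraints, and it depends on the number of edges in a network rather than the number of possible edges. Second, we deduce sharp answers to the three questions in this model (Table 1). Third, we show that measurement error alone makes the number of near-optimal equivalence classes subexponential, for linear Gaussian scores with a fixed number of arrays and boundedly many candidate parents.

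## METHODOLOGY

Let $G$ be a set of $n$ genes and $E$ the set of possible edges. We identify a network with its edge set. Lower scores are better. We write $\zeta=\zeta(2)=\pi^2/6$.

**DEFINITION 1.** Let $\lambda>0$. A real random variable $w$ is *$\lambda$-regular* if $e^{\lambda w}$ has a non-increasing density on $(0,\infty)$. Equivalently, $w$ has a density $f$ such that $f(x)e^{-\lambda x}$ is non-increasing.

Laplace and logistic variables of scale $1/\lambda$ are $\lambda$-regular. So is $\lambda^{-1}\ln p$, where $p$ is a p-value with uniform or decreasing density.

**DEFINITION 2.** A *$(K,\lambda)$-model* consists of

- a non-empty family $\mathcal N$ of subsets of $E$, each of size at most $K\ge1$;
- an arbitrary function $b:\mathcal N\to\mathbb R$;
- independent $\lambda$-regular variables $w_e$, $e\in E$.

The score of $N\in\mathcal N$ is
$$score(N)=b(N)+\sum_{e\in N}w_e .$$

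For example, $\mathcal N$ may be the acyclic networks with at most $d$ parents per gene, so that $K=dn$. The function $b$ may be any score of the expression data, which are held fixed. The terms $w_e$ then represent additional evidence on single edges, as in scores that include prior knowledge (Imoto *et al.*, 2003). The weight of that evidence is $1/\lambda$.

**DEFINITION 3.** The *likelihood* of a network is its posterior probability
$$\ell(N)=e^{-score(N)}\Big/\sum_{N'\in\mathcal N}e^{-score(N')}.$$
The likelihood of a *motif* $M\subseteq E$ is $\sum_{N\supseteq M}\ell(N)$. We write $N^*$ for an optimal network and
$$W(\Delta)=\{N\in\mathcal N: score(N)\le score(N^*)+\Delta\}.$$

The proofs use only that $E$ is finite. They therefore also cover undirected edges, and random terms attached to pairs of a gene and a parent set, in which case $K=n$.

### Comparing two norms of the likelihood

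Fix $\beta>0$, $p>0$ and $1<r\le\infty$. Put $\alpha=\lambda/\beta$ and $q=p+\alpha$, and assume $q<1$. Let $F(N)=e^{-\beta\,score(N)}$ for $N\in\mathcal N$, and $F(N)=0$ for other subsets of $E$.

The ratio $\|F\|_1/\|F\|_r$ is large when many networks are competitive. We bound it by changing the $r$-norm into a sum, one edge at a time. Each edge not yet treated carries a factor $\gamma>1$ in the networks that contain it. Removing that factor pays, on average, for the change of norm. A network has at most $K$ edges, so the total cost is $\gamma^K$, however large $E$ is.

Treating coordinates in turn by Minkowski's inequality is familiar from hypercontractivity (Beckner, 1975). Hazan and Jaakkola (2012) exchange sums and maxima in turn under Gumbel perturbations.

**DEFINITION 4.** For $1\le s<\infty$ let
$$\Phi(s)=\frac{\Gamma(1+\alpha/s)\,\Gamma(1-q/s)}{\Gamma(1-p/s)},$$
and let $\Phi(\infty)=1$. Define $\gamma=(\Phi(1)/\Phi(r))^{1/q}$.

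### Proof of the comparison

**LEMMA 1.** *We have*
$$\int_0^\infty\big((1+v)^p-\|(v,\gamma)\|_r^p\big)\,v^{\alpha-1}\,dv=0, \tag{1}$$
*where the integral converges absolutely, and*
$$0<\ln\gamma\le\zeta\alpha\,\min\left\{\frac1{1-q},\ \frac{1-r^{-2}}{(1-q)^2}\right\}. \tag{2}$$

PROOF. Put $I_s(a)=\int_0^\infty(\|(v,a)\|_s^p-v^p)v^{\alpha-1}dv$. The integrand is non-negative, and scaling gives $I_s(a)=a^qI_s(1)$. By the beta integral,
$$I_1(1)=\int_0^1\!\!\int_0^\infty p(y+v)^{p-1}v^{\alpha-1}\,dv\,dy=\frac pq\,\mathrm B(\alpha,1-q)=\frac{p}{q\alpha}\Phi(1).$$
For finite $s$, the substitution $u=v^s$ gives $1/s$ times the same integral with parameters $p/s$ and $\alpha/s$. Hence $I_s(1)=p\Phi(s)/(q\alpha)$. This also holds for $s=\infty$, since $I_\infty(1)=1/\alpha-1/q$. Thus $I_r(\gamma)=I_1(1)$, which is (1).

Now expand $\ln\Gamma(1-z)$ in its Taylor series. The linear terms cancel, leaving
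$$q\ln\gamma=\sum_{k\ge2}\frac{\zeta(k)}k(1-r^{-k})\big(q^k-p^k+(-\alpha)^k\big).$$
All terms are positive, since $q^k>p^k+\alpha^k$. Moreover,
$$q^k-p^k+\alpha^k\le\alpha\big((k-1)q^{k-1}+p^{k-1}+\alpha^{k-1}\big)\le k\alpha q^{k-1}.$$
Therefore $\ln\gamma\le\zeta\alpha\sum_{k\ge2}(1-r^{-k})q^{k-2}$. The two bounds in (2) follow from $1-r^{-k}\le1$ and $1-r^{-k}\le(k-1)(1-r^{-2})$. ∎

Regularity is used through the following fact. If $w$ is $\lambda$-regular and $c>0$, then $v=ce^{\beta w}$ has a density of the form
$$v^{\alpha-1}\psi(v),\qquad \psi\ge0\text{ non-increasing}. \tag{3}$$
This holds because $v^\alpha=c^\alpha e^{\lambda w}$ has a non-increasing density.

**LEMMA 2.** *Let $w$ be $\lambda$-regular, $x=e^{-\beta w}$ and $A,B,A',B'>0$. Then*
$$\mathbb E\left(\frac{A+Bx}{\|(A',B'x)\|_r}\right)^p\le\mathbb E\left(\frac{\|(A,\gamma Bx)\|_r}{\|(A',B'x)\|_r}\right)^p .$$

PROOF. Both ratios are bounded, so the expectations are finite. Put $v=A/(Bx)$ and divide numerators and denominators by $Bx$. The numerators become $1+v$ and $\|(v,\gamma)\|_r$. The denominator becomes $\|(A'v/A,\,B'/B)\|_r$, which is non-decreasing in $v$. By (3), the left side minus the right side equals
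$$\int_0^\infty\big((1+v)^p-\|(v,\gamma)\|_r^p\big)\,v^{\alpha-1}\,\tilde\psi(v)\,dv$$
for some non-increasing $\tilde\psi\ge0$.

The function $1+v-\|(v,\gamma)\|_r$ is non-decreasing, is negative at $0$, and tends to $1$. So there is $v_0>0$ such that the bracket is non-positive below $v_0$ and non-negative above it. Replacing $\tilde\psi(v)$ by the constant $\tilde\psi(v_0)$ can only increase the integral. By (1), the result is zero. ∎

**THEOREM 1.** *In every $(K,\lambda)$-model,*
$$\mathbb E\left(\frac{\|F\|_1}{\|F\|_r}\right)^p\le\gamma^{pK}.$$
*Consequently, $\ln(\|F\|_1/\|F\|_r)$ has expectation at most $K\ln\gamma$. For each $\tau>0$, it is at most $K\ln\gamma+\tau/p$ with probability at least $1-e^{-\tau}$.*

PROOF. Write $E=\{e_1,\dots,e_k\}$. For $0\le j\le k$ and $Y\subseteq\{e_{j+1},\dots,e_k\}$, define
$$F_j(Y)=\sum_{Y'\subseteq\{e_1,\dots,e_j\}}F(Y'\cup Y),\qquad T_j=\big\|\big(\gamma^{|Y|}F_j(Y)\big)_Y\big\|_r .$$
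Then $T_k=\|F\|_1$ and $T_0\le\gamma^K\|F\|_r$. It suffices to show that $\mathbb E(T_j/\|F\|_r)^p$ does not increase with $j$.

Fix $j\ge1$, condition on all edge terms except $w_{e_j}$, and put $x=e^{-\beta w_{e_j}}$. For $Y\subseteq\{e_{j+1},\dots,e_k\}$ we can write
$$F_{j-1}(Y)=a_0(Y),\qquad F_{j-1}(Y\cup\{e_j\})=a_1(Y)\,x,$$
where $a_0$ and $a_1$ do not depend on $x$. Then $F_j=a_0+a_1x$. Let $A$ and $B$ be the $r$-norms of $(\gamma^{|Y|}a_0(Y))_Y$ and $(\gamma^{|Y|}a_1(Y))_Y$. We have
$$T_{j-1}=\|(A,\gamma Bx)\|_r,\qquad T_j\le A+Bx,$$
the latter by Minkowski's inequality.

Separating the networks without $e_j$ from those with $e_j$ gives $\|F\|_r=\|(A',B'x)\|_r$, where $A'$ and $B'$ do not depend on $x$. If $e_j$ lies in all networks or in none, then $A=0$ or $B=0$, and $T_j\le T_{j-1}$ directly. Otherwise all four constants are positive and Lemma 2 applies.

The two consequences follow from the inequalities of Jensen and Markov. ∎

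## EVALUATING OPTIMAL NETWORKS, LISTS AND MOTIFS

### The number of near-optimal networks

**THEOREM 2.** *Let $\Delta>0$ and $h=\pi\sqrt{2K\lambda\Delta/3}$. In every $(K,\lambda)$-model,*
$$\mathbb E\ln|W(\Delta)|\le h+\lambda\Delta .$$
*For each $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$\ln|W(\Delta)|\le\big(\sqrt{h+\lambda\Delta}+\sqrt\tau\big)^2 .$$

PROOF. Take $r=\infty$, so that $|W(\Delta)|e^{-\beta\Delta}\le\|F\|_1/\|F\|_\infty$. For $0<p<1$ choose
$$y=\sqrt{\zeta K\lambda/\Delta},\qquad\beta=\frac{\lambda+y}{1-p}.$$
Then $q<1$ and $\alpha/(1-q)=\lambda/y$. By (2),
$$\beta\Delta+K\ln\gamma\le\frac{(\lambda+y)\Delta+\zeta K\lambda/y}{1-p}=\frac{h+\lambda\Delta}{1-p}.$$
Apply Theorem 1. For the expectation, let $p\to0$. For the tail bound, choose $p$ to minimize $(h+\lambda\Delta)/(1-p)+\tau/p$. ∎

The logarithm of the number of partitions of an integer $x$ is asymptotic to $\pi\sqrt{2x/3}$ (Hardy and Ramanujan, 1918). So for $1/K\ll\lambda\Delta\ll K$, on the logarithmic scale, there are no more near-optimal networks than partitions of $K\lambda\Delta$. For bounded in-degree and fixed $\lambda$ and $\Delta$, their number is $e^{O(\sqrt n)}$ with high probability, out of $e^{\Theta(n\log n)}$ networks.

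### The number of networks to enumerate

Put $\mu=\zeta K\lambda=\pi^2K\lambda/6$.

**THEOREM 3.** *The following hold in every $(K,\lambda)$-model.*

*(a) If $\lambda<1$, then $\mathbb E\ln(1/\ell(N^*))\le\mu/(1-\lambda)$.*

*(b) Let $\lambda\le\eta\le1/10$, $0<\delta<1$ and $\tau>0$. Suppose that*
$$\ln m\ge(2+14\eta)\mu+\frac{2\tau+\ln(1/\delta)}{\eta^2}.$$
*Then, with probability at least $1-e^{-\tau}$, the best $m$ networks have total likelihood at least $1-\delta$.*

PROOF. (a) For $\beta=1$ and $r=\infty$, the ratio in Theorem 1 is $1/\ell(N^*)$. Use (2) and let $p\to0$.

(b) Take $r=1+\eta$, $\beta=1/r$ and $p=\eta$. Then $\alpha=r\lambda$ and $q\le2.1\eta$. The ratio in Theorem 1 is $R=\sum_N\ell(N)^{1/r}$. By (2), with probability at least $1-e^{-\tau}$,
$$\frac{r\ln R}{\eta}\le\frac{(2+\eta)\mu}{(1-2.1\eta)^2}+\frac{r\tau}{\eta^2}\le(2+14\eta)\mu+\frac{2\tau}{\eta^2}.$$
For the last step, $(2+\eta)/(1-2.1\eta)^2$ is convex on $[0,1/10]$ and is at most $2+14\eta$ at both endpoints.

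We may assume $m<|\mathcal N|$. List the likelihoods as $\ell_1\ge\ell_2\ge\cdots$. Since $m\ell_m^{1/r}\le R$,
$$\sum_{i>m}\ell_i\le\ell_m^{1-1/r}R\le R^rm^{-\eta}\le\delta. \qquad∎$$

If $\lambda\to0$ and $\mu\to\infty$, let $\eta$ and $\delta$ tend to zero and $\tau$ to infinity, all sufficiently slowly. Then $\ln m=(2+o(1))\mu$ suffices. In such a list, the likelihood-weighted frequency of every motif is within $\delta$ of its likelihood (cf. Tian *et al.*, 2010, Proposition 1).

### The size of a reliable motif

For $0<\delta<1$, let $M_\delta$ be the set of edges whose likelihood is at least $1-\delta/(K+1)$.

**THEOREM 4.** *In every $(K,\lambda)$-model, the motif $M_\delta$ has likelihood at least $1-\delta$. If $\lambda<1$ and $N$ is drawn from $\ell$, then*
$$\mathbb E|N\cap M_\delta|\ge(1-\lambda)\left(\frac{\delta}{K+1}\right)^{\lambda}\mathbb E|N|,$$
*where the expectations are over both the edge terms and $N$.*

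PROOF. Put $\varepsilon=\delta/(K+1)$. By the union bound, any set of at most $K+1$ edges of $M_\delta$ has likelihood at least $1-\delta>0$. No network has $K+1$ edges, so $|M_\delta|\le K$. The first claim follows.

We prove the second claim edge by edge. It is trivial for an edge that lies in all networks or in none. For any other edge $e$, condition on the remaining edge terms. The odds against $e$ are $v=ce^{w_e}$ for some $c>0$. Thus $e$ has likelihood $1/(1+v)$, and $e\in M_\delta$ exactly when $x=v/(1+v)\le\varepsilon$. Using (3) with $\beta=1$ and changing variables,
$$\frac{\Pr(e\in N\cap M_\delta)}{\Pr(e\in N)}=\frac{\int_0^\varepsilon x^{\lambda-1}(1-x)^{-\lambda}\,\psi\!\left(\tfrac x{1-x}\right)dx}{\int_0^1 x^{\lambda-1}(1-x)^{-\lambda}\,\psi\!\left(\tfrac x{1-x}\right)dx}.$$
Since $\psi$ is non-increasing, deleting it from both integrals does not increase the ratio. The numerator is then at least $\varepsilon^\lambda/\lambda$. The denominator is at most $1/(\lambda(1-\lambda))$, because
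$$x^{\lambda-1}(1-x)^{-\lambda}\le x^{\lambda-1}+(1-x)^{-\lambda}.$$
So the ratio is at least $(1-\lambda)\varepsilon^\lambda$. Multiply by $\Pr(e\in N)$, remove the conditioning and sum over $e$. ∎

For fixed $\delta$, the factor in Theorem 4 tends to 1 when $\lambda\ln(K+1)\to0$. Almost all edges of a typical network then have likelihood close to 1, even if no single network is likely. This is a counterpart of the polarized edge counts observed by Ott *et al.* (2005).

### Sharpness and the superiority of motifs

The *chain model* has $K+1$ genes, and its networks are all subsets of the $K$ edges of a directed path. Its score is $\sum_{e\in N}u_e$, where $u_e=c+w_e$, the number $c$ is a constant, and $-w_e$ is exponential with rate $\lambda$. This is a $(K,\lambda)$-model with a decomposable score. The calculation below is the standard one for independent two-level systems (Anderson *et al.*, 1972).

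**THEOREM 5.** *Let $K\to\infty$. For suitable $c$, the chain model has the following properties with probability tending to 1.*

*(a) If $K\lambda\Delta\to\infty$, $\lambda\Delta/K\to0$ and $0<\theta<1$ is fixed, then $\ln|W(\Delta)|\ge(\theta-o(1))h$.*

*(b) If $\lambda\to0$ and $K\lambda\to\infty$, then $\ell(N^*)=e^{-(1+o(1))\mu}$. Every set of networks of total likelihood at least $1/2$ has at least $e^{(2-o(1))\mu}$ members.*

*(c) In the setting of (b), $\mathbb E|N|=(1-o(1))K$, but every motif of likelihood at least $1/2$ has at most $(K^{-\lambda/2}+o(1))K$ edges.*

PROOF. Let $\beta$ be such that $\alpha=\lambda/\beta\to0$ and $\nu=\zeta K\alpha\to\infty$. Take $c=\sqrt\alpha/\lambda$. The variable $y_e=\beta|u_e|$ has density
$$\alpha e^{-\sqrt\alpha}\big(e^{-\alpha y}+e^{\alpha y}\,\mathbf 1[y<\alpha^{-1/2}]\big),\qquad y>0.$$
Divided by $\alpha$, this density is at most 2 and tends to 2 pointwise.

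Draw $N$ from the distribution $\ell_\beta$ proportional to $e^{-\beta\,score}$. Given the edge terms, $N$ differs from $N^*$ at each edge $e$ independently with probability $1/(1+e^{y_e})$. Put
$$U=-\ln\ell_\beta(N^*)=\sum_e\ln(1+e^{-y_e}),\qquad V=\beta\big(score(N)-score(N^*)\big)=\sum_{e\in N\triangle N^*}y_e .$$
Under the joint law of the edge terms and $N$, each is a sum of $K$ independent variables. We have
$$\int_0^\infty\ln(1+e^{-y})\,dy=\int_0^\infty\frac{y\,dy}{1+e^y}=\frac\zeta2 .$$
By dominated convergence, both means are $(1+o(1))\nu$. Both variances are $O(\nu)$, by the bound on the density.

Chebyshev's and Markov's inequalities now give the following with probability tending to 1 over the edge terms. First, $U=(1+o(1))\nu$. Second, there is a set $\mathcal T$ of networks of $\ell_\beta$-mass $1-o(1)$ on which $V=(1+o(1))\nu$ uniformly. Each member of $\mathcal T$ has mass $e^{-U-V}=e^{-(2+o(1))\nu}$.

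For (b), take $\beta=1$, so that $\nu=\mu$. A set of total likelihood at least $1/2$ meets $\mathcal T$ in likelihood at least $1/2-o(1)$, which gives the bound on its size.

For (a), take $\beta=\theta^{-1}\sqrt{\zeta K\lambda/\Delta}$. Then $\alpha\to0$, $\nu=\theta h/2\to\infty$ and $\nu/\beta=\theta^2\Delta$. Hence $\mathcal T\subseteq W(\Delta)$ for large $K$, and $\ln|\mathcal T|\ge(\theta-o(1))h$.

For (c), we have $c=\lambda^{-1/2}\to\infty$ and $\Pr(u_e\le-c)=e^{-2\sqrt\lambda}\to1$. So each edge lies in $N$ with probability $1-o(1)$. A motif $M$ has likelihood $\prod_{e\in M}(1+e^{u_e})^{-1}$. If this is at least $1/2$, then $\sum_{e\in M}e^{u_e}\le1$, so at most $\sqrt K$ edges of $M$ have $u_e\ge-\frac12\ln K$. The number of edges with $u_e<-\frac12\ln K$ is binomial with success probability at most $K^{-\lambda/2}$. Chebyshev's inequality completes the proof. ∎

**Table 1.** Consequences of Theorems 3–5 as $K\to\infty$ and $\lambda\to0$, for fixed $\varepsilon>0$ and $0<\delta\le1/2$. The second row assumes $\lambda K\to\infty$.

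| Goal | Achieved in every model if | Fails in the chain model if |
|---|---|---|
| The optimal network has likelihood $\ge1-\delta$ | $\lambda K\to0$ | $\lambda K\to\infty$ |
| The best $m$ networks have likelihood $\ge1-\delta$ | $\ln m\ge(1+\varepsilon)\pi^2K\lambda/3$ | $\ln m\le(1-\varepsilon)\pi^2K\lambda/3$ |
| A motif of likelihood $\ge1-\delta$ holds almost all edges in expectation | $\lambda\ln K\to0$ | $\lambda\ln K\ge\varepsilon$ |

In the worst case, therefore, the threshold for the weight of evidence $1/\lambda$ is of order $K$ for an optimal network and of order $\ln K$ for a nearly complete motif.

## APPLICATION TO NOISY EXPRESSION DATA

We now remove the edge terms and let the data supply the randomness. Let $X_g\in\mathbb R^t$ be the measurements of gene $g$ on $t$ arrays. Each gene chooses its parents $P^N(g)$ from a set of at most $D$ candidates, as in Friedman *et al.* (1999). Here the candidates are fixed independently of the data. An acyclic network has score
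$$score(N)=\frac t2\sum_{g\in G}\ln RSS\big(g\mid P^N(g)\big)+pen(N),$$
where $RSS$ is the residual sum of squares of linear regression with an intercept. The penalty is arbitrary but does not depend on the data. This includes the Gaussian BIC and AIC scores.

Markov equivalent networks tie under BIC and AIC, so we count equivalence classes. Let $\overline W(\Delta)$ be the set of classes containing a network within $\Delta$ of the optimum.

We assume that, for every $g$,
$$\mathbb E\|X_g\|\le R,\ \text{ and the conditional density of }X_g\text{ given the other genes is at most }\phi. \tag{4}$$
Arbitrarily dependent expression levels of bounded mean norm satisfy (4) once independent Gaussian measurement errors of fixed variance are added. The data need not come from a Bayesian network.

We use two published results.

1. For $|B|\ge2$, let $\chi_N(B)=1$ if some $g\in B$ has $B\setminus\{g\}\subseteq P^N(g)$, and let $\chi_N(B)=0$ otherwise. Two acyclic networks are Markov equivalent exactly when they have the same $\chi$, called the characteristic imset (Hemmecke *et al.*, 2010).
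2. If $S$ is a polynomial of degree at most $d$, $V\subset\mathbb R^k$ is a convex body, and $\omega\subseteq V$ has positive volume, then $\sup_V|S|\le(4k\,\mathrm{vol}\,V/\mathrm{vol}\,\omega)^d\sup_\omega|S|$ (Brudnyi and Ganzburg, 1973).

**LEMMA 3.** *Let $Q$ be a rational function on $\mathbb R^k$ with $\partial Q/\partial z_1\not\equiv0$. There are $C,c>0$ such that, for all $\rho\ge1$, $0<\varepsilon\le1$ and measurable $a(z_2,\dots,z_k)$,*
$$\mathrm{vol}\big\{z\in[-\rho,\rho]^k:\ \big|\ln|Q(z)|-a\big|\le\varepsilon\big\}\le C\rho^C\varepsilon^c .$$

PROOF. Write $Q=Q_1/Q_2$ with polynomials $Q_1,Q_2$. Then $\partial_1\ln|Q|=S/(Q_1Q_2)$ for a non-zero polynomial $S$. By the second result above, the part of the cube where $|S|\le\sqrt\varepsilon$ has volume at most $C\rho^k\varepsilon^c$.

On each line parallel to the first axis, the points of the cube with $|S|>\sqrt\varepsilon$ and $Q_1Q_2\ne0$ form at most $C$ intervals. On each interval, $a$ is constant and $\ln|Q|$ is monotone, with slope at least $\sqrt\varepsilon/(C\rho^C)$ in absolute value. So the inequality holds on a length of at most $2C\rho^C\sqrt\varepsilon$ per interval. Integrate over the lines. ∎

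**THEOREM 6.** *Fix $D$, $t\ge D+2$, $R$ and $\phi$, and assume (4).*

*(a) If $\Delta=o(n)$, then $\mathbb E\ln|\overline W(\Delta)|=o(n)$ as $n\to\infty$.*

*(b) If each gene is also a candidate parent of at most $\Lambda$ genes, then*
$$\mathbb E\ln|\overline W(\Delta)|\le Cn(\Delta/n)^c\qquad(0<\Delta\le n),$$
*where $C,c>0$ depend only on $D,\Lambda,t,R,\phi$.*

PROOF. Fix $\Lambda\ge1$. Constants may depend on $D,\Lambda,t,R,\phi$ and may change from line to line.

*Step 1: the score of a class.* Let $J_A$ be the Gram determinant of the centred vectors $X_g$, $g\in A$, with $J_\emptyset=1$. For $|A|\le D+1$ it is almost surely positive, and $RSS(g\mid P)=J_{P\cup\{g\}}/J_P$. Put
$$I_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\ln J_A .$$
This depends only on the genes in $B$. By Möbius inversion, $\ln RSS(g\mid P)$ is the sum of $I_B$ over $g\in B\subseteq P\cup\{g\}$. By acyclicity, each $B$ arises from at most one gene of a network. So, up to a term common to all classes, the best score in the class $\chi$ is
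$$score(\chi)=\frac t2\sum_{|B|\ge2}\chi(B)I_B+pen(\chi),$$
where $pen(\chi)$ is the least penalty of an admissible network in the class.

*Step 2: reduction to single genes.* For $\beta\ge1$, draw a class with probability proportional to $e^{-\beta\,score(\chi)}$. Let $H$ denote entropy for fixed data. The largest class probability is at most $e^{\beta\Delta}/|\overline W(\Delta)|$, so
$$\ln|\overline W(\Delta)|\le\beta\Delta+H(\chi).$$
Call a gene a *hub* if it is a candidate parent of more than $\Lambda$ genes. There are at most $Dn/\Lambda$ hubs. Hence at most $2^DDn/\Lambda$ sets consisting only of hubs can have $\chi(B)=1$.

Let the *type* of $g$ be $\kappa_g=(\chi(B))_{B\ni g}$. Subadditivity of entropy gives
$$H(\chi)\le\sum_{g\text{ not a hub}}H(\kappa_g)+2^DDn/\Lambda. \tag{5}$$
The last term is absent if there are no hubs.

*Step 3: two types rarely tie.* Let $g$ be a gene that is not a hub. It has at most $C$ possible types, and the sets $B\ni g$ that can have $\chi(B)=1$ cover a set $U_g$ of at most $(\Lambda+1)(D+1)$ genes. For distinct possible types $\kappa,\kappa'$, the logarithm of the ratio of their probabilities is
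$$-\frac{\beta t}2(\ln Q-a),\qquad\text{where}\quad\ln Q=\sum_{B\ni g}\big(\kappa(B)-\kappa'(B)\big)I_B .$$
Here $a$ does not depend on $X_g$. The function $Q$ is a product of integer powers of the $J_A$, so it is rational. Up to renaming genes, only finitely many such functions occur.

We claim that $Q$ depends on $X_g$. Choose $B\ni g$ maximal with $\kappa(B)\ne\kappa'(B)$. Then $J_B$ occurs in $Q$ with non-zero exponent, and no $J_A$ with $A\supsetneq B$ occurs.

Choose the centred vectors of the other genes so that any $D+1$ of them are linearly independent. This is possible since $t-1\ge D+1$. If $g\in A$, $|A|\le D+1$ and $A\not\supseteq B$, then the span for $B\setminus\{g\}$ is not contained in the span for $A\setminus\{g\}$. So some point of the former span avoids all of the latter spans. As the centred $X_g$ approaches this point, $J_B$ tends to zero and the other determinants in $Q$ have positive limits. Thus $Q$ tends to $0$ or $\infty$, which proves the claim.

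Given the genes outside $U_g$, those in $U_g$ have joint density at most $\phi^{|U_g|}$, by (4) and the chain rule. By Markov's inequality, their measurements leave $[-\rho,\rho]$ with probability at most $C/\rho$. Apply Lemma 3 with $\varepsilon=\beta^{-1/2}$ and with $z_1$ a suitable entry of $X_g$. This gives
$$\Pr\big(|\ln Q-a|\le\beta^{-1/2}\big)\le C\rho^C\beta^{-c}+C/\rho .$$
Taking $\rho$ to be a small positive power of $\beta$ bounds the right side by $C\beta^{-c}$, with a smaller $c>0$.

*Step 4: conclusion.* Except with probability $C\beta^{-c}$, one type of $g$ is at least $e^{\sqrt\beta}$ times as likely as each other type. In that case $H(\kappa_g)\le Ce^{-\sqrt\beta/2}$. Always $H(\kappa_g)\le C$, so $\mathbb EH(\kappa_g)\le C\beta^{-c}$.

Use (5) with $\beta=\sqrt{n/\Delta}$. For $0<\Delta\le n$ we obtain
$$\mathbb E\ln|\overline W(\Delta)|\le Cn(\Delta/n)^c+2^DDn/\Lambda .$$
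Without hubs the last term is absent, which proves (b). For (a), divide by $n$, let $n\to\infty$, and then let $\Lambda\to\infty$. ∎

## DISCUSSION AND CONCLUSION

For scores with independent regular edge terms, we have determined to leading order the worst-case number of near-optimal networks and the length of list needed to cover the posterior. Independent edges attain both bounds. Acyclicity and interactions between parents therefore cannot increase the leading exponents.

This limits the combinatorial explosion reported by Ott *et al.* (2005). With bounded in-degree and fixed $\lambda$, the number of networks within a fixed tolerance cannot keep growing by a constant factor per gene. Exponentially many networks require a tolerance proportional to $n$. Their lists were not cut at a fixed tolerance, so this does not contradict their measurements.

The results have three main limitations. Reliability here means posterior probability under the given score, so its biological meaning depends on the quality of that score. The upper bounds and the motif guarantee hold in every $(K,\lambda)$-model, but the failure of optimal networks is a worst-case statement, and motifs are weighted by likelihood rather than by unweighted counts. Finally, Theorem 6 keeps the number of arrays fixed and does not identify the best exponent. Finding that exponent, and treating spline-based or discrete scores without edge terms, are left open.
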